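\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{What a Listwise Query Is Worth:\\ Lower Bounds and Upper Bounds on Every Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the multinomial logit (MNL) model, listwise queries are known to be little better than pairwise queries for several ranking problems, each time by a separate argument. We determine what a list is worth for all problems at once, on every instance, with no bound on the ratios of the scores. For each $m\ge2$ we assign an explicit \emph{height} to every item, and let $V_m(S)$ be one plus the variance of the height of the winner of the list $S$. After $O(n\log(n/\delta))$ pairwise queries on the $n$ items, with probability $1-\delta$, every later query on any list $S$ can be simulated exactly by $O(V_m(S))$ expected queries of size at most $m$. Conversely, $\Omega(V_m(S)-1)$ queries per list are necessary on every instance, even when amortized over many lists. All constants are absolute. It follows that the largest gain of size $l$ over size $m$ is $\Theta(1+\min\{l,C\}/m)$ when score ratios are at most $C$, and that under Zipf scores the full list is worth $\Theta(\log^2n)$ pairwise queries. For problems that depend only on the ranking, we prove that this gain disappears: after a set-up of the same order, a list of any length can be replaced by $O(1)$ pairwise queries.
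\end{abstract}

\section{Introduction}\label{sec:intro}
A system that learns preferences by asking users to pick a favorite must decide how many items to show at a time. A longer list tests more items, but the answer still names only one. How many short queries does it take to replace a long one?

\citet{RLS18} studied this question for PAC top-$k$ selection and PAC total ranking under the MNL model, with score ratios bounded by a constant (their RBC condition). They found that the list size can reduce the worst-case sample complexity by at most a constant factor. Their proof is a simulation: a list query is produced from $O(1)$ pulls of bandit arms. The conclusion is limited to two problems, to the worst case, and to bounded ratios. We remove all three limits by simulating long queries directly from short ones.

Our first result gives the price of every list on every instance. The price of a list $S$ in queries of size at most $m$ is the quantity $V_m(S)$ defined in Section~\ref{sec:pf}. One simulator, which knows nothing about the scores, pays $O(V_m(S))$ per list (Theorem~\ref{thm:ub}). No simulator pays less than $\Omega(V_m(S)-1)$ in the long run, even if it knows that the scores are one of two given vectors (Theorem~\ref{thm:lb}). So any listwise algorithm, whatever it computes, can be converted to shorter lists at an overhead that is optimal for the instance. The overhead can be constant, polylogarithmic or linear in the list size.

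Our second result shows that ranking problems never incur this overhead. The information that only long lists supply cheaply concerns the ratios of widely separated scores, and a ranking does not depend on it. With $O(1)$ pairwise queries per list, we simulate an MNL instance that has the same ranking and nearly the same small gaps (Theorem~\ref{thm:rank}). Thus, for \emph{every} problem whose answer is determined by the ranking, lists save at most a constant factor and an additive $O(n\log(n/\delta))$, in the instance-wise sense of Corollary~\ref{cor:rank}.

\section{Problems Formulation}\label{sec:pf}
There are $n\ge2$ items with unknown scores $\theta_i>0$. Write $\theta(S)=\sum_{i\in S}\theta_i$. A query on a list $S\subseteq[n]$ returns a winner $i\in S$ with probability $\theta_i/\theta(S)$, independently of the past. We call a query \emph{$m$-wise} if $|S|\le m$, and a \emph{duel} if $|S|=2$. The algorithms to be simulated may use lists of any size, so those restricted to exactly $l$ items are covered. Throughout, $\delta\le1/2$, logarithms are natural, and $O$, $\Omega$, $\Theta$ hide only absolute constants.

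\begin{problem}[List Simulation (LS)]\label{p:ls}
Given $n$, $m$ and $\delta$, a simulator runs a set-up. It then receives lists one at a time, possibly chosen adaptively, and must name a winner of each. It may make only $m$-wise queries. For every $\theta$, with probability at least $1-\delta$ the set-up must be \emph{good}: given its outcome, all later answers have exactly the law of real queries under $\theta$. The aim is to use few queries.
\end{problem}

The cost of an answer is its expected number of queries, given a good set-up.

For the second problem, define the truncated gaps $\Delta_{ij}(\theta)=\min\{1,|\log(\theta_i/\theta_j)|\}$. Write $\theta'\approx\theta$ if the two vectors order the items in the same way and $\Delta_{ij}(\theta)/2\le\Delta_{ij}(\theta')\le2\Delta_{ij}(\theta)$ for all $i,j$.

\begin{problem}[Ranking Simulation (RS)]\label{p:rs}
This is Problem~\ref{p:ls} with $m=2$ and one relaxation. After a good set-up, the answers must have exactly the law of real queries under some $\theta'\approx\theta$, which may depend on the outcome of the set-up.
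\end{problem}

We now define the price of a list. For the analysis only, number the items so that $\theta_1\ge\dots\ge\theta_n$. Fix $m\ge2$ and set
\begin{equation}\label{eq:len}
W_j=\sum_{k=j}^{\min\{j+m-2,\,n\}}\theta_k,\qquad
\lambda(i,j)=\max\Big\{1,\sqrt{\theta_i/W_j}\Big\}\quad(i<j).
\end{equation}
Let $d$ be the shortest-path metric of the complete undirected graph on $[n]$ with edge lengths $\lambda$. The \emph{height} of item $j$ is $h_j=d(1,j)$, and the \emph{price} of a list is
\begin{equation}\label{eq:V}
V_m(S)=1+\Var(h_X),\qquad X\text{ the winner of a query on }S.
\end{equation}
To interpret (\ref{eq:len}), let item $i$ face a team of $m-1$ items starting at $j$. The team wins about once in $\lambda(i,j)^2$ queries, so this is the natural cost of measuring $\theta_i/\theta_j$ in one step. When a ratio is measured along a chain of items, the square roots of these costs add.

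For example, let $m=2$ and let $S=[n]$ consist of one item of score $n-1$ and $n-1$ items of score $1$. The heights are $0$ and $\sqrt{n-1}$, and $V_2(S)=1+(n-1)/4$. If all scores are equal, then $V_2(S)\le5/4$.

\section{Related Work}\label{sec:rw}
The effect of the list size has been studied one problem at a time. Besides \citet{RLS18}, see \citet{SG19a,SG19b} for PAC selection and ranking, \citet{RLS19} for exact ranking, and \citet{Shah16} for passive estimation. The closest instance-wise result is due to \citet{CLM18}. They determine the complexity of top-$k$ selection up to polylogarithmic factors, and find that the list size $l$ enters only through an additive $n/l$. Our theorems apply to arbitrary algorithms and lose no logarithmic factor per query. In exchange they carry an additive set-up term, so they do not recover the $n/l$ term.

\citet{Chi26} learn an MNL within total variation $\epsilon$ on all lists from $O(\epsilon^{-3}n\log n)$ duels. Answering lists from a learned model makes an error on each answer, and these errors accumulate. Our error is $\delta$ in total, however many lists are asked. Our set-up follows their outline: sort roughly by the algorithm of \citet{Fal18}, form clusters, and estimate ratios between cluster centers.

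\citet{FKT22} draw one exact sample from a distribution on $n$ items using $\tilde O(n^2/\gamma)$ passively observed duels, where $\gamma$ is the spectral gap of the comparison graph and compared items have bounded ratios. The idea of correcting a learned approximation by Bernoulli factories and rejection appears there. We also use the Bernoulli race \citep{DHKN17,RLS18}, and the factories of \citet{Hub16} and \citet{HNP11}, which build on \citet{NP05}. The form of (\ref{eq:V}) was suggested by the duality between fastest-mixing processes and maximum-variance embeddings \citep{SBXD06}.

Comparing experiments by simulation goes back to \citet{Bla53}, and \citet{LL26} study a sequential version for large budgets. Our upper bounds hold for every budget, uniformly in $n$ and $\theta$.

\section{Lower Bound Analysis}\label{sec:lb}
Two properties of the heights are needed. The first is that $d$ is within $1$ of a metric on a line.

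\begin{lemma}\label{lem:line}
For $i<j$ we have $0\le h_j-h_i\le d(i,j)\le h_j-h_i+1$. Hence two independent winners $X,X'$ of a list $S$ satisfy $\E\,d(X,X')^2\le4V_m(S)$.
\end{lemma}

The second is that the height of the winner of a short list varies little.

\begin{lemma}\label{lem:short}
If $|Q|\le m$ and $i_0=\min Q$, then $\sum_{j\in Q}\theta_j(h_j-h_{i_0})^2\le26\,\theta(Q)$.
\end{lemma}

Both are proved in Section~\ref{sec:pfgeom}. They imply that tilting the log-scores along $h$ is hard to detect with short lists.

\begin{theorem}[Lower bound for the LS problem]\label{thm:lb}
Fix $\theta$, $m$ and lists $S_1,\dots,S_k$ with $v:=\sum_j(V_m(S_j)-1)>0$. For every sufficiently large $T$ there is a score vector $\theta'$ with the following properties.
\begin{enumerate}
\item[(i)] Querying each $S_j$ exactly $T$ times distinguishes $\theta$ from $\theta'$ with both error probabilities at most $1/20$.
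\item[(ii)] Any adaptive $m$-wise algorithm that distinguishes them with both error probabilities at most $1/10$ makes more than $Tv/65000$ queries, with probability at least $2/3$ under $\theta$.
\end{enumerate}
Consequently, any simulator with $\delta\le1/20$ spends $\Omega(Tv)$ queries on $\theta$, set-up included, to answer each $S_j$ exactly $T$ times.
\end{theorem}
\begin{proof}
Take $\theta'_i=\theta_ie^{-\epsilon h_i}$ with $\epsilon^2=100/(Tv)$. Every $m$-wise query then has relative entropy at most $13\epsilon^2$. Section~\ref{sec:pflb} gives the calculation.
\end{proof}

The same tilt works for all lists, so nothing is gained by simulating different lists jointly. The next proposition explains why Problem~\ref{p:ls} allows a failure probability and a set-up. It is also proved in Section~\ref{sec:pflb}.

\begin{proposition}\label{prop:limits}
(a) A simulator with $\delta=0$ makes at least $\sum_j(|S_j|-1)/(m-1)$ queries to answer $S_1,\dots,S_k$, almost surely and on every instance.

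(b) Let $m=2$ and $\delta\le1/20$. A simulator that answers each list $S$ at cost $O(V_2(S))$ needs $\Omega(n\log n)$ expected set-up queries in the worst case.
\end{proposition}

\section{Algorithms for the List Simulation}\label{sec:ls}
The simulator proposes an item according to estimated scores, and accepts it with a probability that exactly cancels the estimation error. That probability is unknown, so it must be realized as a coin built from queries. There are two difficulties. The coin must cost only the square of a distance in $d$. Also, the set-up cannot afford to estimate all ratios well, since some may be arbitrarily large.

\begin{lemma}[Set-up]\label{lem:setup}
Using $O(n\log(n/\delta))$ duels in expectation, one can find a partition of the items into levels $L_1,\dots,L_J$, anchors $a_s\in L_s$, and numbers $\hat r_1,\dots,\hat r_{J-1}$ with the following property. Put $A_s=\theta_{a_s}$, $r_s=A_{s+1}/A_s$, $n_t=|L_t|$ and $N_s=\sum_{t>s}n_t2^{s-t}$. With probability at least $1-\delta$, for all $s$,
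\begin{gather}
A_s/50\le\theta_i\le50A_s\quad(i\in L_s),\qquad r_s\le1/32,\label{eq:levels}\\
r_s\le\hat r_s\le1/32,\qquad \sqrt{\hat r_s}-\sqrt{r_s}\le\frac1{4\sqrt{N_s}}.\label{eq:est}
\end{gather}
\end{lemma}
\begin{proof}
Sort roughly and cut the order into levels. Then spend $O(N_s\log(n/\delta))$ duels on the pair $a_s,a_{s+1}$, which is affordable because $\sum_sN_s\le n$. See Section~\ref{sec:pfsetup}.
\end{proof}

Assume (\ref{eq:levels}) and (\ref{eq:est}) for the rest of this section. Define
\[
\hat A_1=1,\qquad\hat A_{s+1}=\hat r_s\hat A_s,\qquad u_s=A_s/\hat A_s .
\]
The errors $u_s$ are unknown, but they are nonincreasing in $s$. An item $i\in L_s$ has \emph{flattened score} $\bar\theta_i=A_s$ and \emph{estimated score} $\hat\theta_i=\hat A_s$.

Arrange the items level by level, with each anchor first in its level. Let $G_t$ consist of the $m-1$ consecutive items starting at $a_t$, or all remaining items if there are fewer. For $s<t$ put
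\[
\bar\lambda(s,t)=\max\Big\{1,\sqrt{A_s/\bar\theta(G_t)}\Big\},\qquad
\hat\lambda(s,t)=\max\Big\{1,\sqrt{\hat A_s/\hat\theta(G_t)}\Big\}.
\]
Let $\bar d$ and $\hat d$ be the corresponding shortest-path metrics on the levels. The simulator can compute $\hat d$. Below, a \emph{$p$-coin} is a procedure that returns heads with probability exactly $p$, independently on each call.

\begin{lemma}[Correction coin]\label{lem:coin}
For $s<t$, a $u_t/(2u_s)$-coin can be built from $O(\hat d(s,t)^2)$ expected $m$-wise queries.
\end{lemma}
\begin{proof}
Follow a shortest path, of length $D$. On an edge of length $\lambda$, give up a fraction $\lambda/(2D)$ of the success probability. The edge then costs $O(\lambda D)$ queries. See Section~\ref{sec:pfcoin}.
\end{proof}

Call the step from level $s$ to level $s+1$ \emph{link $s$}. For $t>s$, link $s$ is \emph{sharp for $t$} if $n_t\hat r_s\ge8^{t-s}$, and \emph{blunt for $t$} otherwise. The \emph{top level} of a set of items is the smallest index of a level that it meets. Given a top level $\sigma$, a level $t\ge\sigma$ is \emph{sharp} if all of the links $\sigma,\dots,t-1$ are sharp for $t$. In particular, $\sigma$ is sharp. The simulator can check all these conditions.

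\begin{algorithm}[ht]
\caption{AnswerList$(S)$}\label{alg:list}
\textbf{Input:} a list $S$ and the outcome of the set-up.\\
\textbf{Output:} an item $i\in S$, with probability $\theta_i/\theta(S)$ if the set-up is good.
\begin{algorithmic}[1]
\State $\sigma\gets$ the top level of $S$; \ $\hat p_t\gets\hat\theta(S\cap L_t)/\hat\theta(S)$ for all $t$;
\State $\mu\gets$ a sharp level minimizing $\sum_t\hat p_t\,\hat d(\mu,t)^2$;
\Repeat
\State Draw $i\in S$ with probability $\hat\theta_i/\hat\theta(S)$, and let $t$ be its level;
\State Flip a $u_t/(4u_\mu)$-coin and a $\theta_i/(100A_t)$-coin;
\Until{both coins show heads}
\State \Return $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance of AnswerList]\label{thm:ub}
The set-up of Lemma~\ref{lem:setup} and Algorithm~\ref{alg:list} solve the LS problem for every $\theta$. The set-up takes $O(n\log(n/\delta))$ duels in expectation, and each list $S$ costs $O(V_m(S))$ $m$-wise queries.
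\end{theorem}
\begin{proof}
A round returns $i$ with probability proportional to $\theta_i$, and succeeds with probability $\Omega(1)$. The main step is to bound the cost of the levels whose mass was overestimated. Their total cost is $O(1)$, apart from terms in which a single link carries the error. In those terms the link is flipped too often and is cheaper by the same factor. See Section~\ref{sec:pfub}.
\end{proof}

Let $R_{l,m}(\theta)=\max_{|S|\le l}V_m(S)$, and let $N_{\mathcal A}(\theta)$ be the expected number of queries made by an algorithm $\mathcal A$ on $\theta$. Running $\mathcal A$ on the simulator gives the following.

\begin{corollary}[All problems]\label{cor:all}
For every $l$-wise algorithm $\mathcal A$ there is an $m$-wise algorithm whose output is within total variation $\delta$ of that of $\mathcal A$ on every $\theta$. Given an event of probability at least $1-\delta$, its expected number of queries is
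\[
O\big(n\log(n/\delta)+R_{l,m}(\theta)\,N_{\mathcal A}(\theta)\big).
\]
\end{corollary}

By Theorem~\ref{thm:lb}, every instance $\theta$ has a testing problem on which the factor $R_{l,m}(\theta)-1$ is attained up to a constant.

\section{Algorithms for the Ranking Simulation}\label{sec:rs}
Algorithm~\ref{alg:list} pays to reproduce the ratios between distant anchors. For ranking we may instead move the anchors to known values and carry the other items along by an increasing map.

Fix a smooth nondecreasing $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/100]$ and $1$ on $[1/50,\infty)$. Let $\rho=10^{-5}$. Fix an absolute constant $\eta>0$ with $e^{2\eta}\le2$ and $(e^\eta-1)\sup_z z\chi'(z)\le1/2$. The set-up finds levels satisfying (\ref{eq:levels}) and known numbers $B_s>0$ whose ratios $b_s=B_{s+1}/B_s$ satisfy, for each $s$,
\begin{equation}\label{eq:cal}
|\log(b_s/r_s)|\le\eta\qquad\text{or}\qquad\max\{b_s,r_s\}\le\rho .
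\end{equation}
With $\chi_s(x)=\chi(x/A_s)$ and $\chi_0=0$, the simulated scores are
\begin{equation}\label{eq:Phi}
\theta'_i=\Phi(\theta_i),\qquad
\Phi(x)=\sum_{s=1}^JB_s\,\frac{x}{A_s}\,\chi_s(x)\big(1-\chi_{s-1}(x)\big).
\end{equation}

\begin{algorithm}[ht]
\caption{RankingRace$(S)$}\label{alg:rank}
\textbf{Input:} a list $S$, the level $t(i)$ of each item $i$, and the numbers $B_s$.\\
\textbf{Output:} an item $i\in S$, with probability $\theta'_i/\theta'(S)$ if the set-up is good.
\begin{algorithmic}[1]
\Repeat
\State Draw $i\in S$ with probability proportional to $B_{t(i)}$;
\State Flip a $\theta'_i/(200B_{t(i)})$-coin;
\Until{the coin shows heads}
\State \Return $i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance of RankingRace]\label{thm:rank}
The RS problem can be solved with $O(n\log(n/\delta))$ expected duels of set-up and $O(1)$ duels per list. Moreover, for any given $\theta^*$, the set-up can be chosen so that this still holds for every $\theta$, and so that on the input $\theta=\theta^*$ it is good and gives $\theta'=\theta^*$ with probability at least $1-\delta$.
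\end{theorem}
\begin{proof}
The ratio $\theta'_i/B_{t(i)}$ depends smoothly on the duels of $i$ with at most four anchors, so its coin costs $O(1)$. On a logarithmic scale, $\Phi$ has slope between $1/2$ and $3/2$, except across wide gaps, which stay wide. See Section~\ref{sec:pfrank}.
\end{proof}

An \emph{ordinal problem} specifies a set of acceptable answers for each ranking of the items. Examples are top-$k$ selection, sorting, finding the median, partitioning into tiers, and finding a ranking within a given Kendall distance of the true one. An algorithm is \emph{$\delta$-correct} if, on every $\theta$ with distinct scores, it gives an acceptable answer with probability at least $1-\delta$.

\begin{corollary}[All ordinal problems]\label{cor:rank}
Let $\mathcal A$ be a $\delta$-correct algorithm for an ordinal problem, using lists of any size. There is a $2\delta$-correct pairwise algorithm whose expected number of duels on each $\theta$, given an event of probability at least $1-\delta$, is
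\[
O\Big(n\log(n/\delta)+\sup_{\theta'\approx\theta}N_{\mathcal A}(\theta')\Big).
\]
For each $\theta^*$ there is also a $2\delta$-correct pairwise algorithm whose cost on $\theta^*$, in the same sense, is $O(n\log(n/\delta)+N_{\mathcal A}(\theta^*))$.
\end{corollary}
\begin{proof}
Run $\mathcal A$ on the simulator of Theorem~\ref{thm:rank}. After a good set-up, $\mathcal A$ faces a true MNL instance $\theta'$ that has the same acceptable answers as $\theta$.
\end{proof}

The same argument applies to PAC goals. If an answer misorders only pairs with $\Delta_{ij}(\theta')\le\epsilon$, then it misorders only pairs with $\Delta_{ij}(\theta)\le2\epsilon$.

\section{Examples}\label{sec:ex}
We evaluate the price in three cases. The proofs are in Section~\ref{sec:pfex}.

\begin{corollary}\label{cor:ex}
(a) If $p_{\max}$ is the largest winning probability in $S$, then $V_m(S)=O(1+|S|\,p_{\max}/m)$.

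(b) Let $m\le l\le n$. The supremum of $R_{l,m}(\theta)$ over scores with ratios at most $C$ is $\Theta(1+\min\{l,C\}/m)$.

(c) If $\theta_i=1/i$ and $2\le m\le n/2$, then $V_m([n])=\Theta\big((\log n/\log m)^2\big)$.
\end{corollary}

Part (b) gives the exact order of the dependence on the RBC constant. Part (a) shows that a much weaker condition already makes a list cheap: its largest score need only be within a constant factor of its \emph{average} score. Part (c) shows that even this is not the whole picture. For $m=2$, part (a) gives only $O(n/\log n)$, while the intermediate items bring the true price down to $\Theta(\log^2n)$.

\section{Conclusion}
Under the MNL model, the worth of a list in shorter queries is the variance of the height of its winner, up to an absolute factor and an additive constant. For problems that depend only on the ranking, it is $O(1)$ duels. Both statements hold on every instance after $O(n\log(n/\delta))$ duels of set-up. We have not optimized the constants, which are large. Our simulators may query fewer than $m$ items, and we do not treat simulators that must show exactly $m>2$ items each time.

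\section{Proofs of Lemmas~\ref{lem:line} and~\ref{lem:short}}\label{sec:pfgeom}
Both $\theta_j$ and $W_j$ are nonincreasing in $j$. Therefore
\begin{equation}\label{eq:mono}
\lambda(i',j')\le\lambda(i,j)\qquad\text{whenever }i\le i'<j'\le j .
\end{equation}
For the same reason, (\ref{eq:mono}) holds for $\bar\lambda$ and $\hat\lambda$.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Let $x<i<y$, and put $a=\lambda(x,i)$ and $b=\lambda(i,y)$. We claim that $\lambda(x,y)\ge ab$. If $a=1$ or $b=1$, this follows from (\ref{eq:mono}). Otherwise, since $W_i\ge\theta_i$,
\[
\frac{\theta_x}{W_y}=\frac{\theta_x}{W_i}\cdot\frac{W_i}{\theta_i}\cdot\frac{\theta_i}{W_y}\ge a^2b^2 .
\]
As $a,b\ge1$, the claim gives $a+b\le ab+1\le\lambda(x,y)+1$.

Now let $i<j$. A shortest path from $1$ to $j$ has a step from some $x\le i$ to some $y>i$. If $x<i$, reroute this step through $i$, which adds at most $1$ to the length. In either case $h_i+d(i,j)\le h_j+1$. Since $d(i,j)\ge1$, this also gives $h_i\le h_j$. The bound $h_j-h_i\le d(i,j)$ is the triangle inequality. Finally,
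\[
\E\,d(X,X')^2\le2\,\E(h_X-h_{X'})^2+2=4\Var(h_X)+2\le4V_m(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Rescale so that $\theta(Q)=1$, and let $\tau_j=\theta(\{k\in Q:k\ge j\})$. For $j\in Q\setminus\{i_0\}$ this sum has at most $m-1$ terms, so $\tau_j\le W_j$. Also $\theta_i\le\tau_i$ for $i\in Q$. Hence $\lambda(i,j)\le\sqrt{\tau_i/\tau_j}$ for $i<j$ in $Q$.

Let $Q_b=\{j\in Q:2^{-b-1}<\tau_j\le2^{-b}\}$, so that $\theta(Q_b)\le2^{-b}$. Let $0=b_0<b_1<\cdots$ index the nonempty blocks. For $j\in Q_0$ we have $d(i_0,j)^2\le2$, so this block contributes at most $2$.

For $j\in Q_{b_k}$ with $k\ge1$, go from $i_0$ to $j$ through one item of each intermediate block. Step $e$ has squared length at most $2^{b_e-b_{e-1}+1}$. The other $k-1$ increments of the block index are each at least $1$, so $b_e-b_{e-1}\le b_k-k+1$. Thus $d(i_0,j)^2\le k^22^{b_k-k+2}$, and the block contributes at most $4k^22^{-k}$. The total is at most $2+4\sum_{k\ge1}k^22^{-k}=26$.
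\end{proof}

\section{Proofs of Theorem~\ref{thm:lb} and Proposition~\ref{prop:limits}}\label{sec:pflb}
\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\theta'_i=\theta_ie^{-\epsilon h_i}$, where $\epsilon=10/\sqrt{Tv}$.

\textbf{Step 1: The long lists.} Query each $S_j$ once, and let $Z$ be the sum of the heights of the winners, computed from $\theta$. Under $\theta$ the variance of $Z$ is $v$. Its law under $\theta'$ is the exponential tilt by $-\epsilon$. So, as $T\to\infty$, its mean under $\theta'$ is smaller by $(1+o(1))\epsilon v$ and its variance is $(1+o(1))v$. Compare the average of $T$ copies of $Z$ with the midpoint of the two means. By Chebyshev's inequality, each error probability is at most $(4+o(1))/(T\epsilon^2v)=0.04+o(1)$. This proves (i).

\textbf{Step 2: The short lists.} Let $|Q|\le m$, let $X$ be its winner under $\theta$, and put $Y=h_X-h_{\min Q}$. By Lemma~\ref{lem:line}, $Y\ge0$. The relative entropy of the winner's law under $\theta$ with respect to its law under $\theta'$ is
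\[
\epsilon\,\E Y+\log\E e^{-\epsilon Y}\le\E\big[\epsilon Y+e^{-\epsilon Y}-1\big]\le\tfrac12\epsilon^2\,\E Y^2\le13\epsilon^2,
\]
by Lemma~\ref{lem:short}. Let $N=\lfloor Tv/65000\rfloor$. By the chain rule, the two laws of the first $N$ steps of any $m$-wise algorithm have relative entropy at most $13N\epsilon^2\le1/50$. By Pinsker's inequality, they are within total variation $1/10$.

The event that the algorithm stops within $N$ queries and answers ``$\theta$'' has probability at most $1/10$ under $\theta'$, and hence at most $1/5$ under $\theta$. So under $\theta$ it stops within $N$ queries with probability at most $1/5+1/10<1/3$. This proves (ii).

A simulator with $\delta\le1/20$, followed by the test in (i), is an algorithm as in (ii). Given a good set-up, it exceeds $N$ queries with probability at least $2/3-1/20$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
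(a) Fix a transcript of positive probability, consisting of the simulator's queries, their results and its $k$ answers. Suppose item $i$ takes part in and loses $x_i$ real queries and $y_i$ simulated ones. The probability of the transcript is a constant times the product of the MNL probabilities of the real results. As $\theta_i\to\infty$ with the other scores fixed, it is asymptotic to a positive multiple of $\theta_i^{-x_i}$. It cannot exceed the MNL probability of the $k$ answers, which is asymptotic to a multiple of $\theta_i^{-y_i}$. Hence $x_i\ge y_i$. Now $\sum_iy_i=\sum_j(|S_j|-1)$, and each real query has at most $m-1$ losers.

(b) Let $M=n^3$ and $\theta_i=M^{-\pi(i)}$, for a uniformly random permutation $\pi$. Repeatedly query the list of all remaining items and remove the winner. These $n-1$ queries recover $\pi$ with probability $1-o(1)$. As long as no mistake has been made, the item $k$ places below the best remaining one wins with probability at most $M^{-k}$, and its height is larger by at most $k\sqrt M$. So each such list has price at most $1+\sum_{k\ge1}k^2M^{1-k}=O(1)$.

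Suppose the set-up has expected cost at most $a$. By Markov's inequality, the simulator recovers $\pi$ with probability at least $1/2$ within $N=O(a+n)$ duels. An algorithm that sees at most $N$ binary answers succeeds with probability at most $2^N/n!$. Therefore $a=\Omega(n\log n)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:setup}}\label{sec:pfsetup}
\begin{proof}
We use the following theorem of \citet{Fal18}. Under strong stochastic transitivity and the stochastic triangle inequality, $O(\epsilon^{-2}n\log n)$ duels suffice to find, with probability at least $1-1/n$, an order in which no item beats an earlier one with probability above $1/2+\epsilon$. MNL duels satisfy both conditions. We take $\epsilon=1/6$.

\textbf{Step 1: Levels.} An attempt runs this algorithm, is abandoned if the query bound is exceeded, and otherwise scans the resulting order. The first item becomes $a_1$. For each later item, estimate to within $10^{-3}$ the probability that it beats the current anchor. With $O(\log(n/\delta))$ duels per item, all estimates of the attempt are accurate with probability at least $1-\delta/8$.

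If the estimate is at most $1/40$, the item becomes the anchor of a new level. If it exceeds $3/4$, the attempt is abandoned. Otherwise the item joins the current level. Attempts are repeated until one is completed.

A completed attempt with accurate estimates satisfies (\ref{eq:levels}). An attempt with a valid order and accurate estimates is completed, so each attempt is completed with probability at least $1/4$. The expected number of attempts is therefore at most $4$, and the probability that any estimate is ever inaccurate is at most $\delta/2$.

\textbf{Step 2: Ratios.} Duel $a_{s+1}$ against $a_s$ exactly $M_s=\lceil256N_s\log(4n/\delta)\rceil$ times. Since $\sum_sN_s\le n$, this takes $O(n\log(n/\delta))$ duels in all. Let $q=r_s/(1+r_s)$, and let $\hat q$ be the fraction of duels won by $a_{s+1}$. The binary relative entropy satisfies $\mathrm{kl}(a,q)\ge(\sqrt a-\sqrt q)^2$. So the Chernoff bound gives
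\[
|\sqrt{\hat q}-\sqrt q|\le\frac1{16\sqrt{N_s}}
\]
with probability at least $1-\delta/(2n)$. We have $\sqrt{r_s}=\varphi(\sqrt q)$, where $\varphi(y)=y/\sqrt{1-y^2}$ is $2$-Lipschitz on $[0,1/2]$. Hence (\ref{eq:est}) holds for
\[
\sqrt{\hat r_s}=\min\Big\{\varphi\big(\min\{\sqrt{\hat q},\tfrac12\}\big)+\frac1{8\sqrt{N_s}},\ \frac1{\sqrt{32}}\Big\}.
\]
A union bound completes the proof.
\end{proof}

We record three consequences of (\ref{eq:est}). If link $s$ is sharp for $t$, then $N_s\hat r_s\ge n_t2^{s-t}\hat r_s\ge4^{t-s}$. So $\sqrt{r_s/\hat r_s}\ge1-2^{s-t}/4$, and $r_s/\hat r_s\ge1-2^{s-t}/2$. Since $u_{s+1}/u_s=r_s/\hat r_s$, we obtain
\begin{equation}\label{eq:sharp}
\prod_{s\in I}\frac{u_{s+1}}{u_s}\ge\frac12\qquad\text{for every set $I$ of links that are sharp for $t$.}
\end{equation}

Now let $G$ be a set with top level $\sigma$. A sharp level $t$ has $u_t\ge u_\sigma/2$. If the level $t=\sigma+k$ is not sharp, then one of its $k$ links has $n_t\hat r_s<8^k$ and the others have $\hat r_s\le1/32$. Thus
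\begin{equation}\label{eq:blunt}
n_t\hat A_t/\hat A_\sigma\le8^k32^{1-k}=32\cdot4^{-k}.
\end{equation}
These levels have total estimated score at most $11\hat A_\sigma$, whereas $G$ contains an item of the sharp level $\sigma$. So \emph{the sharp levels carry at least $1/12$ of $\hat\theta(G)$}, and
\begin{equation}\label{eq:mass}
u_\sigma/24\le\bar\theta(G)/\hat\theta(G)\le u_\sigma .
\end{equation}

\section{Proof of Lemma~\ref{lem:coin}}\label{sec:pfcoin}
We use two published Bernoulli factories.
\begin{enumerate}
\item[(F1)] \citep{Hub16} Given $M>1$ and $\epsilon\in(0,1)$, a $p$-coin with $Mp\le1-\epsilon$ yields an $Mp$-coin using at most $9.5M/\epsilon$ flips in expectation.
\item[(F2)] \citep{HNP11} If $f:[0,1]\to(0,1)$ is in $C^\alpha$ for a non-integer $\alpha>0$, then a $p$-coin yields an $f(p)$-coin. The probability of using more than $N$ flips is at most $c_fN^{-\alpha/2}$, uniformly in $p$.
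\end{enumerate}
We apply (F2) with $\alpha=5/2$, so the expected number of flips is bounded. It covers any smooth map from a closed subinterval of $[0,1]$ into $(0,1)$, since such a map extends to $[0,1]$. We use it only for finitely many fixed functions, so the bound is absolute.

Coins can also be multiplied, and \emph{thinned} by any known factor in $[0,1]$. When constructions are nested, expected costs multiply by Wald's identity.

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
\textbf{Step 1: From odds to probabilities.} Let $g\le50$ be known. Suppose a coin has odds $x\le g$, that is, it has probability $q=x/(1+x)$. We claim that it yields an $x/(2g)$-coin with $O(1/g)$ flips. By (F2) on $[0,50/51]$ we get a $1/(102(1-q))$-coin. Multiplying by the $q$-coin gives an $x/102$-coin. Now apply (F1) with $M=51/g$ and $\epsilon=1/2$.

In particular, for $i\in L_t$, duels between $i$ and $a_t$ give a $\theta_i/(100A_t)$-coin and an $A_t/(100\theta_i)$-coin at cost $O(1)$. For $i=a_t$ both probabilities are known.

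\textbf{Step 2: Flattened queries.} Let $|Q|\le m$. Query $Q$, accept its winner $i$ with probability $\bar\theta_i/(100\theta_i)\ge1/5000$, and repeat until a winner is accepted. This simulates a query on $Q$ under $\bar\theta$ at cost $O(1)$.

\textbf{Step 3: One edge.} For $s<t$ we build a $u_t/(96u_s)$-coin at cost $O(\hat\lambda(s,t)^2)$.

Let $G$ be the longest prefix of $G_t$ with $\hat\theta(G)\le\hat A_s$, and put $g=\hat\theta(G)/\hat A_s$. Each item of $G_t$ has estimated score at most $\hat A_s/32$. So $a_t\in G$, and either $G=G_t$ or $g\ge1/2$. In both cases $1/g\le2\hat\lambda(s,t)^2$. Let $w=\bar\theta(G)/\hat\theta(G)$. By (\ref{eq:mass}), $u_t/24\le w\le u_t$.

In a flattened query on $\{a_s\}\cup G$, the winner lies in $G$ with odds $\bar\theta(G)/A_s=gw/u_s\le g$. Step 1 turns this into a $w/(2u_s)$-coin at cost $O(1/g)$.

It remains to replace $w$ by $u_t$. Cut $G$ greedily into consecutive bundles, each as long as possible subject to having estimated score at most $\hat A_t$. The first bundle is $\{a_t\}$. Let $b$ be the number of bundles and $y=\hat\theta(G)/\hat A_t\ge1$. Any two consecutive bundles have total estimated score above $\hat A_t$, so $b\le2y+1\le3y$.

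For a bundle $F\ne\{a_t\}$, a flattened query on $\{a_t\}\cup F$ is won by $F$ with odds $\bar\theta(F)/A_t\le1$. Step 1 gives a $\bar\theta(F)/(2A_t)$-coin at cost $O(1)$. For $F=\{a_t\}$ this is a fair coin. Choose a uniformly random bundle, flip its coin, and thin by $b/(3y)$. The result has probability
\[
z=\frac{\bar\theta(G)}{2bA_t}\cdot\frac b{3y}=\frac{w}{6u_t}\in\Big[\frac1{144},\frac16\Big].
\]
By (F2) we obtain a coin of probability $1/(288z)=u_t/(48w)$ at cost $O(1)$. Its product with the $w/(2u_s)$-coin is the required $u_t/(96u_s)$-coin. Every query used has size at most $m$.

\textbf{Step 4: A path.} There is an increasing shortest path $s=s_0<\dots<s_k=t$ for $\hat d$. Indeed, replacing a path by its running maxima, capped at $t$, does not lengthen it, by (\ref{eq:mono}). Put $\lambda_e=\hat\lambda(s_{e-1},s_e)$, $D=\sum_e\lambda_e=\hat d(s,t)$ and $\epsilon_e=\lambda_e/(2D)$.

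Since $u_{s_e}\le u_{s_{e-1}}$, we may apply (F1) with $M=96(1-\epsilon_e)$ and $\epsilon=\epsilon_e$ to the coin of Step 3. This gives a $(1-\epsilon_e)u_{s_e}/u_{s_{e-1}}$-coin at cost $O(\lambda_e^2/\epsilon_e)=O(\lambda_eD)$. The product of these coins costs $O(D^2)$ and has probability $(u_t/u_s)\prod_e(1-\epsilon_e)$. The last product is known and is at least $1-\sum_e\epsilon_e=1/2$. Thinning gives $u_t/(2u_s)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{sec:pfub}
\begin{proof}
We show that the set-up is good whenever (\ref{eq:levels}) and (\ref{eq:est}) hold. Fix a list $S$ with top level $\sigma$.

\textbf{Step 1: The coins.} The $\theta_i/(100A_t)$-coin was built in Step 1 of Section~\ref{sec:pfcoin}. The $u_t/(4u_\mu)$-coin is known if $t=\mu$. If $t>\mu$, thin the coin of Lemma~\ref{lem:coin}. If $\sigma\le t<\mu$, then $u_\mu\le u_t\le u_\sigma\le2u_\mu$, because $\mu$ is sharp. Lemma~\ref{lem:coin} then gives a coin of probability $z=u_\mu/(2u_t)\in[1/4,1/2]$, and (F2) turns it into one of probability $1/(8z)=u_t/(4u_\mu)$. In all cases the cost is $O(\hat d(\mu,t)^2)$.

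\textbf{Step 2: Correctness.} A round returns a given $i\in S\cap L_t$ with probability
\[
\frac{\hat A_t}{\hat\theta(S)}\cdot\frac{u_t}{4u_\mu}\cdot\frac{\theta_i}{100A_t}
=\frac{\theta_i}{400\,u_\mu\hat\theta(S)} .
\]
This is proportional to $\theta_i$, so the output has the MNL law. Each call uses fresh queries and randomness, so this holds conditionally on the past. By (\ref{eq:levels}) and (\ref{eq:mass}), $\theta(S)\ge u_\sigma\hat\theta(S)/1200$. Since $u_\mu\le u_\sigma$, a round succeeds with probability $\Omega(1)$. The expected cost is therefore
\begin{equation}\label{eq:cost}
O\Big(1+\sum_t\hat p_t\,\hat d(\mu,t)^2\Big).
\end{equation}

\textbf{Step 3: From estimated to flattened scores.} Let $\bar p_t=\bar\theta(S\cap L_t)/\bar\theta(S)$. By (\ref{eq:mass}),
\begin{equation}\label{eq:pp}
\hat p_t\le\bar p_t\,u_\sigma/u_t .
\end{equation}
Also, $\bar\theta(G_t)\le u_t\hat\theta(G_t)$ gives, for $s<t$,
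\begin{equation}\label{eq:ll}
\frac{\hat A_s}{\hat\theta(G_t)}\le\frac{u_t}{u_s}\cdot\frac{A_s}{\bar\theta(G_t)} .
\end{equation}
In particular $\hat d\le\bar d$. We claim that, for every sharp level $\nu$ and every $t=\sigma+k$ with $k\ge0$,
\begin{equation}\label{eq:key}
\sqrt{\hat p_t}\;\hat d(\nu,t)\le32\,k\,2^{-k}+\sqrt{2\bar p_t}\;\bar d(\nu,t).
\end{equation}

If $u_t\ge u_\sigma/2$, this follows from (\ref{eq:pp}) and $\hat d\le\bar d$. Otherwise $t>\nu$, and at least one of the links $\sigma,\dots,t-1$ is blunt for $t$. We use $\hat d(\nu,t)\le\sum_{s=\nu}^{t-1}\hat\lambda(s,s+1)$, a sum of at most $k$ terms, and bound each term.

First suppose that one of the links $\sigma,\dots,t-1$ other than $s$ is blunt for $t$. We have $\hat\lambda(s,s+1)^2\le1/\hat r_s$ and $\hat p_t\le n_t\hat A_t/\hat A_\sigma$. Therefore
\[
\hat p_t\,\hat\lambda(s,s+1)^2\le n_t\prod_{\sigma\le s'<t,\ s'\ne s}\hat r_{s'}\le8^k32^{2-k}=(32\cdot2^{-k})^2 .
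\]

Otherwise $s$ is the only blunt link, which happens for at most one term. By (\ref{eq:sharp}), $u_t/u_\sigma\ge u_{s+1}/(2u_s)$. Combining (\ref{eq:ll}), (\ref{eq:pp}) and (\ref{eq:blunt}), we get
\[
\hat p_t\,\hat\lambda(s,s+1)^2
\le\hat p_t+\bar p_t\,\frac{u_\sigma}{u_t}\,\frac{u_{s+1}}{u_s}\,\bar\lambda(s,s+1)^2
\le32\cdot4^{-k}+2\bar p_t\,\bar\lambda(s,s+1)^2 .
\]
Every path from $\nu$ to $t$ has an edge that spans link $s$. So $\bar\lambda(s,s+1)\le\bar d(\nu,t)$ by (\ref{eq:mono}). Taking square roots and summing over $s$ proves (\ref{eq:key}).

Square (\ref{eq:key}) and sum over $t$. This gives $\sum_t\hat p_t\hat d(\nu,t)^2\le O(1)+4\sum_t\bar p_t\bar d(\nu,t)^2$. Average over the sharp levels $\nu$ with weights proportional to $\hat p_\nu$. These levels have total $\hat p$-mass at least $1/12$, and each has $\hat p_\nu\le2\bar p_\nu$. By the choice of $\mu$,
\begin{equation}\label{eq:flat}
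\sum_t\hat p_t\,\hat d(\mu,t)^2\le O(1)+96\sum_{\nu,t}\bar p_\nu\bar p_t\,\bar d(\nu,t)^2 .
\end{equation}

\textbf{Step 4: From flattened to true scores.} Let $i<j$ in the true order, with $i\in L_s$ and $j\in L_t$. We show that $\bar d(s,t)\le100\lambda(i,j)$.

Let $t'\le t$ be the top level of the set of items summed in $W_j$. One of these items lies in $L_{t'}$ and has score at most $\theta_j\le\theta_i$. Hence $A_{t'}\le50\theta_j\le2500\min\{A_s,A_t\}$. This gives $\bar d(t',t)\le50$, and also $\bar d(s,t')\le50$ if $s\ge t'$.

Suppose $s<t'$. Among sets of at most $m-1$ items from the levels $t',\dots,J$, the set $G_{t'}$ has the largest flattened score. So $W_j\le50\,\bar\theta(G_{t'})$. As $A_s\le50\theta_i$, we get $\bar\lambda(s,t')\le50\lambda(i,j)$. In both cases $\bar d(s,t)\le100\lambda(i,j)$.

Summing along a shortest path gives $\bar d(s,t)\le100\,d(i,j)$. Moreover, $\bar\theta_i/\bar\theta(S)\le2500\,\theta_i/\theta(S)$ for each $i\in S$. So the double sum in (\ref{eq:flat}) is $O(\E\,d(X,X')^2)$, which is $O(V_m(S))$ by Lemma~\ref{lem:line}. With (\ref{eq:cost}), this completes the proof.
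\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{sec:pfrank}
\begin{proof}
\textbf{Step 1: The set-up.} Find levels as in Step 1 of Section~\ref{sec:pfsetup}. With $O(\log(n/\delta))$ duels per link, estimate every $r_s$ to within $\eta\rho/8$, with total failure probability at most $\delta/2$. Let $b_s$ be the larger of the estimate and $\rho/2$, and set $B_1=1$. If $r_s\le3\rho/4$, the second alternative of (\ref{eq:cal}) holds. Otherwise the first one does. Steps 2 to 4 use only (\ref{eq:levels}) and (\ref{eq:cal}), which imply $b_s\le1$.

\textbf{Step 2: The map $\Phi$.} Put $E_s=B_s/A_s$, so that $E_{s+1}/E_s=b_s/r_s$. Call link $s$ a \emph{break} if the first alternative of (\ref{eq:cal}) fails. At a break, both $r_s$ and $b_s$ are at most $\rho$.

Consecutive anchors differ by a factor of at least $32$. So $\chi_{s-1}(x)>0$ implies $\chi_s(x)=1$, and hence $\chi_s(1-\chi_{s-1})=\chi_s-\chi_{s-1}$. For $x\ge A_J/50$ these weights sum to $1$, and $\Phi(x)/x$ is the corresponding average of the $E_s$.

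Let $i\in L_t$. Then $\chi_t(\theta_i)=1$, so the weights with $s>t$ vanish at $x=\theta_i$. Also $\chi_s(\theta_i)=0$ whenever $A_t/A_s\le1/5000$. This covers all $s\le t-3$, and all $s<t$ separated from $t$ by a break. Therefore $|\log(\theta'_i/(\theta_iE_t))|\le2\eta$, and
\begin{equation}\label{eq:range}
1/100\le\theta'_i/B_t\le100 .
\end{equation}

\textbf{Step 3: $\theta'\approx\theta$.} Take $i\in L_t$ and $j\in L_{t'}$ with $t\le t'$. If a break lies between these levels, then $\theta_i/\theta_j\ge1/(2500\rho)>e$. By (\ref{eq:range}), also $\theta'_i/\theta'_j\ge1/(10^4\rho)>e$. The order is preserved, and both truncated gaps equal $1$.

Otherwise both levels lie in a maximal run $s_1,\dots,s_2$ without breaks. Both scores lie in the interval $[A_{s_2}/50,\,50A_{s_1}]$. On this interval $\chi_{s_1-1}=0$ and $\chi_{s_2}=1$, so
\[
\Phi(x)/x=E_{s_2}+\sum_{s=s_1}^{s_2-1}\chi_s(x)\,(E_s-E_{s+1}).
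\]
At any $x$, at most one $\chi_s$ has a nonzero derivative, and then $\Phi(x)/x$ lies between $E_s$ and $E_{s+1}$. Hence
\[
\Big|\frac{\mathrm d\log\Phi(x)}{\mathrm d\log x}-1\Big|\le(e^\eta-1)\sup_z z\chi'(z)\le\frac12 .
\]
So $\log(\theta_i/\theta_j)$ is multiplied by a factor in $[1/2,3/2]$. This proves $\theta'\approx\theta$.

\textbf{Step 4: The coin.} Let $f(z)=z\chi(z)$. For $i\in L_t$, Step 2 gives
\[
\frac{\theta'_i}{B_t}=\sum_{s=\max\{1,t-2\}}^{t}\frac{B_s}{B_t}\,f(\theta_i/A_s)\,\big(1-\chi_{s-1}(\theta_i)\big).
\]
Drop every term for which $b_{s'}\le\rho$ for some $s\le s'<t$. Such a term is zero, because (\ref{eq:cal}) gives $r_{s'}\le2\rho\le1/5000$. The remaining coefficients $B_s/B_t$ are known and are at most $\rho^{-2}$.

Each unknown factor has the form $F(q)$. Here $q\in[0,50/51]$ is the probability that $i$ beats a certain anchor, and $F$ is one of the two smooth functions $f(q/(1-q))$ and $1-\chi(q/(1-q))$. Both take values in $[0,50]$. By (F2), $O(1)$ duels give a bit $Y$ with mean $(F(q)+1)/52$. Then $52Y-1$ is a bounded unbiased estimate of $F(q)$.

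Substitute independent such estimates into the sum. The result $Z$ has mean $\theta'_i/B_t$ and satisfies $|Z|\le M$, for an absolute constant $M\ge100$. Return heads with probability $(Z+M)/(2M)$. This coin's probability is a fixed affine function of $\theta'_i/B_t$. By (\ref{eq:range}) and (F2), $O(1)$ flips of it give a coin of probability $\theta'_i/(200B_t)\in[1/20000,1/2]$.

A round of Algorithm~\ref{alg:rank} returns $i$ with probability proportional to $\theta'_i$, and succeeds with probability at least $1/20000$. So the algorithm is exact for $\theta'$ and uses $O(1)$ duels in expectation.

\textbf{Step 5: A given $\theta^*$.} Scan the items in decreasing order of $\theta^*$. Start a new level whenever an item's score is at most $1/40$ of the current anchor's, and make that item the anchor. Set $B_s=\theta^*_{a_s}$.

Let $\zeta>0$ be a small absolute constant. Duel every non-anchor against its anchor, and every anchor against the next one, $O(\log(n/\delta))$ times each. With probability at least $1-\delta/2$, all observed frequencies are within $\zeta$ of their means. Accept the levels if all frequencies are within $\zeta$ of their values under $\theta^*$. Otherwise run Step 1 with $\delta/2$ in place of $\delta$.

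Suppose the frequencies are accurate and the levels are accepted. Then every tested score ratio is within $O(\zeta)$ of its value under $\theta^*$. For small $\zeta$ this gives (\ref{eq:levels}). It also gives (\ref{eq:cal}), by the second alternative if $b_s\le\rho/2$ and by the first otherwise. So the set-up is good with probability at least $1-\delta$ on every $\theta$.

If $\theta=\theta^*$ and the frequencies are accurate, the levels are accepted and every $E_s$ equals $1$. Then $\theta'=\theta^*$.
\end{proof}

\section{Proof of Corollary~\ref{cor:ex}}\label{sec:pfex}
\begin{proof}
(a) Let $i_0=\min S$. Split $S\setminus\{i_0\}$ into $b=\lceil(|S|-1)/(m-1)\rceil$ groups of size at most $m-1$. Apply Lemma~\ref{lem:short} to each group together with $i_0$, and add the results. This gives $\E(h_X-h_{i_0})^2\le26(1+b\,p_{\max})$, which bounds the variance.

(b) The upper bound follows from (a), since $|S|\,p_{\max}\le\min\{l,C\}$. For the lower bound let $M=\min\{l-1,C\}$. We may assume $M\ge4m$. Give $\lceil l/(M+1)\rceil$ items the score $M$, and all others the score $1$. Let $S$ have size $l$ and contain all the heavy items. Each of the two classes wins with probability at least $1/5$. Heavy items have height at most $1$. Every edge between the classes has length at least $\sqrt{M/m}\ge2$, so light items have at least this height. Hence $V_m(S)=\Omega(M/m)$.

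(c) Let $i<j$ and $x=j/i$. Since $W_j\le m/j$,
\[
\lambda(i,j)\ge\max\{1,\sqrt{x/m}\}\ge\frac{\log x}{4\log m}.
\]
The last inequality is clear for $x\le m^2$. For $x>m^2$ it follows from $\sqrt{x/m}\ge x^{1/4}\ge(e/4)\log x$. Thus $d(i,j)\ge\log(j/i)/(4\log m)$. As $n\to\infty$, the ratio $\log X/\log n$ converges in law to the uniform distribution on $[0,1]$. Lemma~\ref{lem:line} now gives $V_m([n])=\Omega((\log n/\log m)^2)$.

For $m\le j\le n/2$ we have $W_j\ge(m-1)/(2j)\ge m/(4j)$. So $\lambda(i,j)\le2$ whenever, in addition, $i<j\le mi$. Also $\lambda(\lfloor n/2\rfloor,n)\le2$. The path $1,m,m^2,\dots,\lfloor n/2\rfloor,n$ therefore shows that $h_n=O(\log n/\log m)$. All heights lie in $[0,h_n]$ by Lemma~\ref{lem:line}, which gives the upper bound.
\end{proof}

\end{document}
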